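# Almost Complete Forecasting by Least Absolute Relative Error Regression: Optimal Rate and Mixing Threshold for Functional Time Series with Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almulhim, Alamari and Laksaci study least absolute relative error (LARE) regression for polynomially mixing functional data. They state that their estimator still converges almost completely when it is evaluated at the last observed curve. We determine when this is possible for any method, and at what rate. We assume that each curve has a centered Gaussian law on a separable Banach space, with small-ball exponent $\gamma$, and that the response satisfies uniform $b$-Hölder, inverse moment and identifiability conditions. Over all such stationary series with mixing coefficients $\alpha(k)\le a_k$, a strongly consistent forecast exists if and only if $\log(1/a_k)/(\log k)^2\to\infty$. Hence no polynomial mixing rate suffices. We also find the optimal almost complete rate, up to constants, for every nonincreasing bound $a_k\to0$. For Brownian curves and $a_k=\exp(-(\log k)^\kappa)$ with $\kappa>2$, it is $(\log n)^{-b\min(1/6,\,1/2-1/\kappa)}$.

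**Keywords:** functional time series; relative error; almost complete convergence; strong mixing; minimax lower bound; Gaussian measure

**MSC:** 62R10; 62G08; 62M20; 60G15

## 1. Introduction

A regression estimator becomes a forecast when it is evaluated at the most recent covariate. Almulhim, Alamari and Laksaci [1] take this step for kernel LARE regression. Their Theorem 1, which extends [2] to polynomially mixing data, concerns a fixed curve. Their Corollary 1 asserts, without a separate proof, almost complete convergence at the random curve $\mathcal F_n$.

These are different problems. An almost sure statement about forecasts must cover the rare times at which the new curve resembles none of its predecessors. We show that, for curves with a Gaussian marginal law, these times determine both the optimal rate and the amount of dependence that can be tolerated.

Upper bounds at a fixed curve are classical [3], as are uniform bounds over totally bounded sets [4]. Mas [5] obtained minimax lower bounds at a fixed curve. None of these results covers $\mathcal F_n$, which leaves every bounded set infinitely often. Bailey [6] and Ryabko [7] proved that no forecast is strongly consistent for all stationary ergodic binary sequences. We borrow from this line of work the idea of testing a forecast at its first visit to a new state. Our series are far more constrained, since the marginal law, the smoothness and the mixing rate are all prescribed.

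The closest probabilistic results concern independent samples. Goodman [8] described their shape in a Banach space, and Talagrand [9] found the rate at which they cluster around the Cameron–Martin ball. Dereich and Lifshits [10] studied the typical mass of a randomly centered ball. Gupta and Iyer [11] studied the largest nearest-neighbor link of a normal sample in finite dimension. The exponent that we obtain under independence corresponds to Talagrand's clustering rate, and Lemma A2 is an estimate of his type. To our knowledge, the forecasting lower bounds, the mixing threshold and the matching rate for every mixing bound are new.

Section 2 describes the framework and Section 3 states the results. Section 4 applies them to the prediction problem of [1], and Section 5 concludes. The proofs are in the appendices.

## 2. Nonparametric Functional Framework

### 2.1. Data

Let $(\mathcal F_i,\mathcal R_i)_{i\ge1}$ be a strictly stationary sequence in $\mathfrak S\times\mathbb R$, where $\mathfrak S$ is a separable Banach space. Its strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $l$, all events $A$ determined by the pairs up to time $l$, and all events $A'$ determined by the pairs from time $l+k$ on.

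Write $\mu$ for the law of $\mathcal F_1$ and $B(x,r)$ for a closed ball. Put
$$\mathcal P_x(r)=\mu(B(x,r)),\qquad \varphi(r)=-\log\mathcal P_0(r).$$
The notation $Z_n=O_{a.co.}(v_n)$ means that $\sum_n\mathbb P(|Z_n|>Cv_n)<\infty$ for some $C$. It implies $Z_n=O(v_n)$ almost surely.

### 2.2. Nonparametric Model

The LARE regression and its kernel estimator [1] are
$$RE(x)=\arg\min_r\mathbb E\Big[\frac{|\mathcal R_1-r|}{|\mathcal R_1|}\,\Big|\,\mathcal F_1=x\Big],\qquad
\widehat{RE}_m(x)=\arg\min_r\sum_{i=1}^m\mathbf Q\Big(\frac{\|x-\mathcal F_i\|}{f}\Big)\frac{|\mathcal R_i-r|}{|\mathcal R_i|}.$$
The kernel $\mathbf Q$ lies between two positive constants on $[0,1]$ and vanishes elsewhere. We take the smallest minimizer, and the value $0$ if all weights vanish.

A *predictor* is any sequence of measurable functions
$$\hat r_n=\hat r_n(\mathcal F_1,\mathcal R_1,\dots,\mathcal F_{n-1},\mathcal R_{n-1},\mathcal F_n).$$
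Its error is $|\hat r_n-RE(\mathcal F_n)|$.

## 3. Main Asymptotic Results

As in [1], let
$$U_1(r,x)=\mathbb E[|\mathcal R_1|^{-1}\mathbf 1_{\mathcal R_1\le r}\mid\mathcal F_1=x],\qquad U_2(r,x)=\mathbb E[|\mathcal R_1|^{-1}\mathbf 1_{\mathcal R_1\ge r}\mid\mathcal F_1=x].$$
Then $\Psi=U_1-U_2$ is a subgradient in $r$ of the convex criterion that defines $RE(x)$.

Fix $\mu$, an exponent $b\in(0,1]$, and a nonincreasing sequence $\mathbf a=(a_k)_{k\ge1}$ with limit $0$. We assume throughout:

**(H1)** The law $\mu$ is centered Gaussian with full support, and $\varphi(r)\asymp r^{-\gamma}$ on $(0,1]$ for some $\gamma>0$.

Let $\mathcal M(\mathbf a)$ be the class of stationary sequences with curve marginal $\mu$ that satisfy the following conditions. The positive constants $C_0,c_0,t_0$ may depend on the sequence.

**(H2)** $|U_j(r,x)-U_j(r,y)|\le C_0\|x-y\|^b$ for all $r,x,y$ and $j=1,2$.

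**(H3)** $\sup_x\mathbb E[|\mathcal R_1|^{-12}\mid\mathcal F_1=x]<\infty$.

**(H4)** $\pm\Psi(RE(x)\pm t,x)\ge c_0t$ for all $x$ and $0<t\le t_0$.

**(H5)** $\alpha(k)\le a_k$ for all $k\ge1$.

### Discussion of the Assumptions

Full support can always be arranged by restricting $\mathfrak S$. In the uniform norm and the $L^p$ norms, Brownian motion satisfies (H1) with $\gamma=2$. For fractional Brownian motion, $\gamma$ is the reciprocal of the Hurst index [12]. The curves need not be jointly Gaussian.

Conditions (H2) and (H3) are uniform forms of the smoothness and inverse moment conditions of [1], with only one moment required. Condition (H4) makes the minimizer uniformly identifiable. The sequence $\mathbf a$ need not vary regularly.

For $n\ge3$, define
$$\tau(n)=\min\{k\ge1:a_k\le1/n\},\qquad h_n=\sup_{m\ge n}\frac{\log\tau(m)}{\sqrt{\log m}},$$
and the nonincreasing sequence
$$\rho_n=\max\Big\{(\log n)^{-1/(2+2\gamma)},\ \min(1,h_n)\Big\}.\tag{1}$$

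Our predictor uses the first half of the sample and rounds the last curve. Let $K$ be the unit ball of the Cameron–Martin space of $\mu$, which is compact in $\mathfrak S$. Put $\varepsilon_n=\Lambda\rho_n$ for a constant $\Lambda\ge1$. Let $\mathcal Z_n$ be an $\varepsilon_n$-net of $3\sqrt{\log n}\,K$ of minimal size. Let $\pi_n(x)$ be the point of $\mathcal Z_n$ nearest to $x$, with ties broken in a fixed order.

**Theorem 1.** *Assume (H1) and $\rho_n\to0$. Take the bandwidth $f=3\varepsilon_n$, with $\Lambda$ larger than a constant depending only on $\mu$. For every sequence in $\mathcal M(\mathbf a)$,*
$$\widehat{RE}_{\lfloor n/2\rfloor}(\pi_n(\mathcal F_n))-RE(\mathcal F_n)=O_{a.co.}(\rho_n^b).$$
*If the pairs are independent, the unmodified estimator $\widehat{RE}_{n-1}(\mathcal F_n)$ satisfies the same bound.*

**Theorem 2.** *Assume (H1). There is $c=c(\mu)>0$ such that, for every positive nonincreasing sequence $(v_n)$ and every predictor, some sequence in $\mathcal M(\mathbf a)$ satisfies*
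$$\limsup_n\frac{|\hat r_n-RE(\mathcal F_n)|}{v_n^b}\ge\Big(c\limsup_n\frac{\rho_n}{v_n}\Big)^b\quad\text{almost surely.}\tag{2}$$
*One can take $\mathcal R_i=s(\mathcal F_i)\xi_i\in[1,9]$, with i.i.d. noise $(\xi_i)$ independent of the curves, where only the function $s$ depends on the predictor. Moreover, $U_1$ and $U_2$ are continuously differentiable in $r$, and for every $x$,*
$$\sup_{i\ne l}\mathbb P\big(\mathcal F_i\in B(x,f),\ \mathcal F_l\in B(x,f)\big)\le C_x\mathcal P_x(f)^2,\qquad0<f\le1.\tag{3}$$

The bound (2) concerns one fixed model, which does not change with $n$.

## 4. Application to Prediction in Continuous Time Processes

Call a rate *attainable* if a single predictor achieves it for every sequence in $\mathcal M(\mathbf a)$.

**Corollary 1.** *Under (H1), the following statements hold both for almost complete and for almost sure convergence.*

1. *For a positive nonincreasing sequence $v_n\to0$, the rate $v_n^b$ is attainable if and only if $\rho_n=O(v_n)$.*
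2. *Some predictor is consistent throughout $\mathcal M(\mathbf a)$ if and only if $\log(1/a_k)/(\log k)^2\to\infty$.*
3. *The optimal rate for independent data, $(\log n)^{-b/(2+2\gamma)}$, is attainable if and only if $\liminf_k\log(1/a_k)/(\log k)^{2+2/\gamma}>0$.*

**Proof.** Part 1 follows from the two theorems. Taking $v_n=1$ in Theorem 2 shows also that consistency is possible exactly when $\rho_n\to0$.

Let $\kappa,M>0$. If $a_k\le e^{-M(\log k)^\kappa}$ for large $k$, then $\tau(n)\le\lceil e^{(M^{-1}\log n)^{1/\kappa}}\rceil$ for large $n$. If $a_k>e^{-M(\log k)^\kappa}$, then $\tau(n)>k$ for $n=\lceil e^{M(\log k)^\kappa}\rceil$. Hence
$$\limsup_n\frac{\log\tau(n)}{(\log n)^{1/\kappa}}=\Big(\liminf_k\frac{\log(1/a_k)}{(\log k)^\kappa}\Big)^{-1/\kappa}.$$
Take $\kappa=2$ for part 2 and $\kappa=2+2/\gamma$ for part 3. ∎

**Table 1.** Brownian curves with $a_k=\exp(-(\log k)^\kappa)$.

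| Range | Optimal almost complete forecast rate |
|---|---|
| $0<\kappa\le2$ | no strongly consistent predictor |
| $2<\kappa<3$ | $(\log n)^{-b(1/2-1/\kappa)}$ |
| $\kappa\ge3$, or independence | $(\log n)^{-b/6}$ |

Consider the examples of Theorem 2 for $\kappa=2$, $v_n=1$ and Brownian curves in $L^2$. They satisfy $\alpha(k)=O(k^{-a})$ for every $a$, and their responses are bounded away from zero and infinity. They meet the conditions (RE1)–(RE4) of [1], where we read the joint small-ball probability as a supremum over pairs. By (3), that probability has at most the order it has under independence. The remaining conditions of [1] restrict the kernel and the bandwidth, and require $a$ to be large.

These examples can be cut from one trajectory, as in [1, Section 4]. Concatenate the curves and give the path the value $\mathcal R_i$ at the right endpoint of the $i$th segment. This does not change the curves in $L^2$, and path continuity is not among the assumptions of [1].

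Thus Corollary 1 of [1], read for a fixed stationary sequence as in its Theorem 1, is false, and no other estimator can restore it. Estimation at a fixed curve is unaffected. In the same examples, Lemma A3 gives the almost complete rate $(\log n)^{-b/2}$ at $x=0$, with $f$ a large multiple of $(\log n)^{-1/2}$.

## 5. Conclusions and Prospects

The two terms in (1) have different origins. The first comes from the number of distinct shapes that an extreme Gaussian curve can take. The second comes from clustering. At level $t\approx\sqrt{2\log n}$, a step of length $d$ toward the origin multiplies Gaussian mass by about $e^{td}$. Clusters of length $\tau(n)$ can cancel this gain as long as $td$ is below $\log\tau(n)$.

Our lower bound concerns errors that recur infinitely often, and it does not rule out convergence in probability. The predictor for dependent data uses $\mu$ and $\mathbf a$. Adaptation to these, exact constants, and the smaller class of jointly Gaussian curves are not treated here.

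## Appendix A. Notation and Tools

The positive constants $c,C$ may change from line to line. They depend only on $\mu$, except in Lemma A3 and its application, where they may also depend on the model and the kernel.

Let $B$ and $B^*$ be the unit balls of $\mathfrak S$ and $\mathfrak S^*$. Let $H$ be the Cameron–Martin space and $S:\mathfrak S^*\to H$ the covariance operator. For $u\in\mathfrak S^*$, put $|u|^2=\int u^2d\mu$. Then $u(h)=\langle Su,h\rangle_H$ for $h\in H$, and $|u|=|Su|_H$. Let $\sigma=\sup_{B^*}|u|$. By full support, $H$ is dense and $|u|>0$ for $u\ne0$.

Let $\mathrm N(A,r)$ be the least number of sets of diameter at most $r$ that cover $A$. Put $\theta=\gamma/(2+\gamma)$. We use the following standard facts [12,13].

**(G1)** (Anderson's and Borell's shift inequalities.) For all $x$, $\mathcal P_x(r)\le e^{-\varphi(r)}$. For $h\in H$, $\mathcal P_h(r)\ge e^{-|h|_H^2/2-\varphi(r)}$.

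**(G2)** (Cameron–Martin.) $\mu(A+Su)=e^{-|u|^2/2}\int_Ae^{-u}\,d\mu$.

**(G3)** (Isoperimetry.) For $t\ge0$, the complement of $rB+(\sqrt{2\varphi(r)}+t)K$ has measure at most $e^{-t^2/2}$.

**(G4)** (Kuelbs–Li [14].) Under (H1), $\log\mathrm N(\lambda K,r)\le C(\lambda/r)^{2\theta}$ for all $\lambda,r>0$.

We also use Davydov's inequality [15]. If $X$ and $Y$ are determined by a past and a future that are $k$ steps apart, and $1/p+1/q<1$, then
$$|\mathrm{Cov}(X,Y)|\le C\alpha(k)^{1-1/p-1/q}\|X\|_p\|Y\|_q.$$

## Appendix B. Proof of Theorem 1

The first lemma uses the iteration behind the duality of entropy numbers in Hilbert space [16].

**Lemma A1.** *For all $r>0$, $\log\mathrm N(SB^*,r)\le Cr^{-\theta}$.*

**Proof.** If $u,v\in B^*$ and $\|Su-Sv\|\le r$, then $|u-v|^2=(u-v)(Su-Sv)\le2r$. So a subset of $SB^*$ of diameter at most $r$ lies in a translate of $\sqrt{2r}K$. By (G4),
$$\log\mathrm N(SB^*,r/2)\le\log\mathrm N(SB^*,r)+Cr^{-\theta}.$$
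Since $SB^*$ is bounded, summing over dyadic scales proves the lemma. ∎

The next estimate is in the spirit of [9]. We prove it in the form we need.

**Lemma A2.** *There are $c_1,C_1>0$, depending only on $\mu$, such that for $0<\varepsilon\le1$ and $L\ge C_1\varepsilon^{-2-2\gamma}$,*
$$\mu\{x:\mathcal P_x(\varepsilon)\le e^{-L}\}\le\exp(-L-c_1\varepsilon\sqrt L).$$

**Proof.** Put $r=\varepsilon/2$. We first attach to each $x$ a functional $u=u_x$ such that
$$\|x-Su\|\le r,\qquad u(x-Su)=r\|u\|.\tag{A1}$$
Let $h$ have minimal $H$-norm in $H\cap B(x,r)$. If $h=0$, take $u=0$. Otherwise, minimality shows that $|h|_HK$ misses the interior of $B(x,r)$. The Hahn–Banach theorem gives $u\ne0$ with
$$|h|_H|u|\le u(x)-r\|u\|\le u(h)\le|h|_H|u|.$$
Normalize $u$ so that $|u|=|h|_H$. Equality in the Cauchy–Schwarz inequality gives $h=Su$, and (A1) follows.

Suppose that $\mathcal P_x(\varepsilon)\le e^{-L}$. Since $B(Su_x,r)\subset B(x,\varepsilon)$, (G1) gives
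$$|u_x|^2/2\ge L-\varphi(r)\ge L/2$$
when $C_1$ is large. Thus $\|u_x\|\ge z_0:=\sqrt L/\sigma$. So $u_x$ belongs to one of the sets
$$V_z=\{u:z\le\|u\|\le2z,\ |u|^2/2\ge L-\varphi(r)\},\qquad z=2^jz_0,\quad j\ge0.$$
By increasing $C_1$, we can make $rz_0$ exceed any fixed multiple of $r^{-\gamma}$.

Let $\eta=10^{-4}$. By Lemma A1, $V_z$ splits into at most $\exp(C(z/r)^\theta)$ pieces, on each of which $\|Su-Sv\|\le\eta r$. On such a piece we also have $|u-v|^2\le4\eta rz$.

Put $W=\eta rB+5\sqrt{rz}\,K$. For large $C_1$ we have $2\varphi(\eta r)\le rz$, so (G3) gives $\mu(W^c)\le e^{-8rz}$.

Fix a piece and an element $v$ of it. Let $x$ be such that $u=u_x$ lies in this piece, and set $y=x-Sv$. By (A1),
$$\|y\|\le2r,\qquad u(y)\ge(1-\eta)rz.$$
If $y\in W$, then $|(u-v)(y)|\le(4\eta+10\sqrt\eta)rz$, and so $v(y)\ge rz/2$. Hence $y$ lies in the Borel set
$$Y=\{v\ge rz/2\}\cup(2rB\setminus W).$$
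On $2rB$ we have $v\ge-4rz$. Therefore (G2) gives
$$\mu(Y+Sv)\le e^{-|v|^2/2}\big(e^{-rz/2}+e^{4rz}e^{-8rz}\big)\le2e^{-L+\varphi(r)-rz/2}.$$

Now $(z/r)^\theta=(rz)^\theta(r^{-\gamma})^{1-\theta}$. For large $C_1$, this yields
$$C(z/r)^\theta+\varphi(r)+\log2\le rz/4.$$
Summing over the pieces and over $j$ bounds the required measure by
$$e^{-L}\sum_{j\ge0}e^{-2^jrz_0/4}\le e^{-L-rz_0/8}.\qquad∎$$

**Lemma A3.** *Under (H2)–(H4), there are $C_*,C,f_0>0$ such that the following hold for all $x$ and $0<f\le f_0$. First, $|RE(y)-RE(x)|\le C_*f^b$ whenever $\|y-x\|\le f$. Second, if $\alpha(k)\le m^{-12}$, then*
$$\mathbb P\big(|\widehat{RE}_m(x)-RE(x)|>C_*f^b\big)\le C\Big(\frac{k}{m\mathcal P_x(f)f^{2b}}\Big)^3.$$

**Proof.** Take $C_*=(2C_0+1)/c_0$, and $f_0\le1$ with $C_*f_0^b\le t_0$. Put $r_\pm=RE(x)\pm C_*f^b$. By (H2) and (H4), $\pm\Psi(r_\pm,y)\ge f^b$ for $y\in B(x,f)$. Convexity gives the first claim.

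Write $P=\mathcal P_x(f)$. We may assume $mP\ge k$, since the second claim is trivial otherwise. Let
$$Z_i=\mathbf Q(\|x-\mathcal F_i\|/f)\,|\mathcal R_i|^{-1}\operatorname{sgn}(r_+-\mathcal R_i),\qquad Y_i=Z_i-\mathbb EZ_i.$$
Then $\mathbb EZ_i\ge cPf^b$, and (H3) gives $\mathbb E|Y_i|^p\le CP$ for $2\le p\le12$. The sum $\sum Z_i$ is a subgradient of the empirical criterion at $r_+$. If it is positive, then $\widehat{RE}_m(x)\le r_+$.

Let $\Sigma$ be the sum of the $Y_i$, $i\le m$, over one residue class modulo $k$. Expand $\mathbb E\Sigma^6$ and split each product successively between its distinct time indices. By the inequalities of Davydov and Hölder, each term differs by at most $C\alpha(k)^{1/2}\le Cm^{-6}$ from its value for independent copies. There are at most $m^6$ terms. Rosenthal's inequality for the independent copies now gives
$$\mathbb E\Sigma^6\le C\big((mP/k)^3+mP/k+1\big)\le C(mP/k)^3.$$
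Adding the $k$ classes gives $\|\sum_{i\le m}Y_i\|_6\le C\sqrt{kmP}$. Markov's inequality then bounds $\mathbb P(\sum Z_i\le0)$ as required. The argument for $r_-$ is symmetric. ∎

**Proof of Theorem 1.** Let $n$ be large. Put $m=\lfloor n/2\rfloor$ and $k=\tau(n^{12})$. Since $\rho_n\to0$, (1) gives
$$\log k\le\rho_n\sqrt{12\log n}.$$
In particular $k=n^{o(1)}$ and $\alpha(n-m)\le n^{-12}$.

Since $\varphi(\varepsilon_n)=o(\log n)$, (G3) shows that $W_n=\varepsilon_nB+3\sqrt{\log n}\,K$ satisfies $\mu(W_n^c)\le n^{-2}$. By (G4), $\log|\mathcal Z_n|\le C(\log n)^{\gamma/(1+\gamma)}$, so $|\mathcal Z_n|\le n$. For $x\in W_n$ we have $\|x-\pi_n(x)\|\le2\varepsilon_n$. Hence
$$\mathcal P_{\pi_n(x)}(f)\ge\mathcal P_x(\varepsilon_n),\qquad|RE(\pi_n(x))-RE(x)|\le C_*f^b.$$

For each $z\in\mathcal Z_n$, apply the definition of $\alpha(n-m)$ to the events $\{|\widehat{RE}_m(z)-RE(z)|>C_*f^b\}$ and $\{\pi_n(\mathcal F_n)=z\}$. Sum over $z$ and use Lemma A3. The probability that the forecast error exceeds $2C_*f^b$ is then at most
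$$Cn^{-2}+C\int\min\Big\{1,\Big(\frac{s_n}{\mathcal P_x(\varepsilon_n)}\Big)^3\Big\}\mu(dx),\qquad s_n=\frac{k}{n\varepsilon_n^{2b}}=n^{-1+o(1)}.\tag{A2}$$

For large $\Lambda$ we have $\frac12\log n\ge C_1\varepsilon_n^{-2-2\gamma}$. Lemma A2 therefore gives
$$\mu\{x:\mathcal P_x(\varepsilon_n)\le s\}\le se^{-G_n}\quad\text{for }s\le n^{-1/2},\qquad G_n=c_1\varepsilon_n\sqrt{(\log n)/2}.$$
The integral in (A2) equals
$$\int_{s_n}^\infty3s_n^3s^{-4}\,\mu\{x:\mathcal P_x(\varepsilon_n)\le s\}\,ds\le\tfrac32s_ne^{-G_n}+(s_n\sqrt n)^3.$$
The last term is $n^{-3/2+o(1)}$. If $c_1\Lambda/\sqrt2\ge\sqrt{12}+1$, then
$$s_ne^{-G_n}\le\frac{\log n}{n}\exp\big(-(\log n)^{\gamma/(2+2\gamma)}\big).$$
Both bounds are summable, which proves the first assertion.

For independent pairs, condition on $\mathcal F_n$ and apply Lemma A3 with $m=n-1$ and $k=1$. This gives the bound (A2) for $\widehat{RE}_{n-1}(\mathcal F_n)$. ∎

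## Appendix C. Proof of Theorem 2

A *system* is a sequence $(A_k,\delta_k,N_k)$ of nonempty Borel sets, radii in $(0,1]$, and integers tending to infinity, such that the sets
$$O_k=\{x:\operatorname{dist}(x,A_k)<\delta_k\}$$
are pairwise disjoint. Let $T_k=\inf\{n\ge1:\mathcal F_n\in O_k\}$. We call $k$ a *direct entry* if $N_k\le T_k<\infty$ and $\mathcal F_{T_k}\in A_k$.

Let $w(y)=(1-|y-2|)_+$, and let $\mathcal W$ be the distribution function of this density. Take $(\xi_i)$ i.i.d. with density $yw(y)/2$, independent of the curves. For signs $\omega=(\omega_k)$, set
$$s_\omega(x)=2+\sum_k\omega_k\big(\delta_k-\operatorname{dist}(x,A_k)\big)_+^b,\qquad\mathcal R_i=s_\omega(\mathcal F_i)\xi_i.\tag{A3}$$
Disjointness gives $1\le s_\omega\le3$ and $|s_\omega(x)-s_\omega(y)|\le2\|x-y\|^b$. Thus $\mathcal R_i\in[1,9]$, and (H3) holds. With $s=s_\omega(x)$,
$$U_1(r,x)=\frac{\mathcal W(r/s)}{2s},\qquad U_2(r,x)=\frac{1-\mathcal W(r/s)}{2s},\qquad RE(x)=2s.$$
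The functions $U_j$ are continuously differentiable in $r$. They are Lipschitz in $s\in[1,3]$, uniformly in $r$, which gives (H2). Condition (H4) holds with $t_0=1/2$ and $c_0=1/18$.

Adjoining an independent i.i.d. sequence does not increase strong mixing coefficients, as one sees by conditioning on it. So (H5) needs to be checked only for the curves.

**Lemma A4.** *Suppose that there are almost surely infinitely many direct entries. Then, for every predictor, some $\omega$ has the following property under (A3). Almost surely, for infinitely many $k$, there is $n\ge N_k$ with $|\hat r_n-RE(\mathcal F_n)|\ge2\delta_k^b$.*

**Proof.** Draw the signs independently and uniformly, and condition on $(\mathcal F_i,\xi_i)_{i\ge1}$. The finite times $T_k$ are distinct. List the direct entries $k_1,k_2,\dots$ in order of time, and let $\mathcal G_l=\sigma(\omega_k:T_k<T_{k_l})$.

The forecast at time $T_{k_l}$ is $\mathcal G_l$-measurable. Its target is $4+2\omega_{k_l}\delta_{k_l}^b$, and $\omega_{k_l}$ is independent of $\mathcal G_l$. So the event that the error is at least $2\delta_{k_l}^b$ has conditional probability at least $1/2$ given $\mathcal G_l$. This event belongs to $\mathcal G_{l+1}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. Fubini's theorem gives the conclusion for almost every $\omega$. ∎

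We now build one system for each term of (1). Fix $g\in\mathfrak S^*$ with $|g|=1$, so that $g$ is standard normal under $\mu$. Put $\beta=\max(1,\|g\|)$.

The first construction makes visits to certain rare sets occur in long runs. Long stays in rare states are a familiar device in counterexamples for mixing sequences [17]. Here they allow a slab to be reached before the more probable slab just below it.

**Lemma A5.** *Let $I$ be an infinite set of integers on which $\rho_N=\min(1,h_N)$. There is a stationary curve sequence with marginal $\mu$ that satisfies (H5) and (3). For this sequence, there is a system with $N_j\in I$ and $\delta_j\ge c\rho_{N_j}$ that almost surely has infinitely many direct entries.*

**Proof.** *The slabs.* For $N_j\in I$, choose $N_j'\ge N_j$ with
$$\log\tau(N_j')\ge\tfrac12\rho_{N_j}\sqrt{\log N_j'}.$$
Put
$$t_j=\sqrt{2\log N_j'},\qquad d_j=\rho_{N_j}/10,\qquad m_j=\lceil e^{3t_jd_j}\rceil.$$
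Since $3\sqrt2/10<1/2$, we have $m_j\le\tau(N_j')$. By (1), $t_jd_j\to\infty$ as $N_j\to\infty$. Choose the $N_j$ increasing so fast that $t_1\ge2$, $t_{j+1}\ge t_j+1$ and $t_jd_j\ge1$. Define
$$A_j=\{t_j+d_j\le g\le t_j+2d_j\},\qquad D_j=\{t_j<g<t_j+3d_j\}\setminus A_j,\qquad\delta_j=d_j/\beta.$$
Then $O_j\subset A_j\cup D_j$, so these sets form a system.

Let $D_0$ be the complement of $\bigcup_{j\ge1}D_j$. It contains every $A_j$. Put $p_j=\mu(D_j)$ and $\nu_j=(\sqrt{2\pi}\,t_jN_j')^{-1}$. For $j\ge1$,
$$p_j\le\mu\{g>t_j\}\le\nu_j\le\frac1{4N_j'},\qquad\mu(A_j)\ge\nu_je^{-t_jd_j-2}.\tag{A4}$$
The last bound follows by integrating the normal density over $[t_j+d_j,\,t_j+d_j+1/t_j]$. We also have $N_{j+1}'\ge2N_j'$, and hence $p_0\ge3/4$.

*The process.* Let $\bar p_j=p_0+\dots+p_j$, and define $q_j$ by $(1-q_j)^{m_j}=\bar p_{j-1}/\bar p_j$. Then
$$m_jq_j\le\log(\bar p_j/\bar p_{j-1})\le2p_j.\tag{A5}$$
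Take independent Bernoulli variables $e_{j,l}$ with mean $q_j$, for $j\ge1$ and $l\in\mathbb Z$. Let $J_i$ be the largest $j$ such that $e_{j,l}=1$ for some $l\in(i-m_j,i]$. Put $J_i=0$ if there is no such $j$. By (A5), $J_i$ is almost surely finite, and
$$\mathbb P(J_i\le j)=\prod_{l>j}\bar p_{l-1}/\bar p_l=\bar p_j.$$
Given $(J_i)$, draw the $\mathcal F_i$ independently from $\mu(\cdot\mid D_{J_i})$, using an auxiliary i.i.d. sequence. The resulting sequence is stationary with marginal $\mu$.

For $i\ne l$, the pair $(\mathcal F_i,\mathcal F_l)$ has density at most $1/(p_jp_{j'})$ on $D_j\times D_{j'}$ with respect to $\mu\otimes\mu$. A ball meets only finitely many $D_j$, so (3) holds.

*Mixing.* The past $(J_i)_{i\le0}$ depends only on the $e_{j,l}$ with $l\le0$. Replace these variables by zero in the definition of $(J_i)_{i\ge k}$. The modified future is independent of the past. It differs from the true future with probability at most $\sum_{j:m_j>k}m_jq_j$, and this sum therefore bounds $\alpha(k)$.

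Let $j_0$ be the least $j$ with $m_j>k$. Then $k<\tau(N_{j_0}')$, so $a_k>1/N_{j_0}'$. By (A4) and (A5),
$$\alpha(k)\le2\sum_{j\ge j_0}p_j\le1/N_{j_0}'<a_k.$$

*Direct entries.* Put $n_j=\lceil e^{2t_jd_j}/\nu_j\rceil$. Each of the following three events has probability tending to one.

- The set $O_j$ is not visited before time $N_j$. The complementary probability is at most $N_j\nu_j\le1/t_j$.
- The set $D_j$ is not visited up to time $n_j$. The complementary probability is at most $(n_j+m_j)q_j\le4e^{-t_jd_j}+2\nu_j$.
- The set $A_j$ is visited by time $n_j$. By the ergodic theorem, with probability tending to one, $J_i=0$ for at least $n_j/2$ indices $i\le n_j$. Given such a sequence $(J_i)$, the probability of no visit is at most $e^{-n_j\mu(A_j)/2}$, and $n_j\mu(A_j)\ge e^{t_jd_j-2}\to\infty$.

When all three occur, $j$ is a direct entry. Events whose probabilities tend to one occur infinitely often almost surely. ∎

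The second construction uses the random ball-carving argument of Naor and Tao [18], followed by a large Cameron–Martin shift.

**Lemma A6.** *Let the curves be i.i.d. with law $\mu$, and let $I$ be an infinite set of integers. There is a system with $N_k\in I$ and $\delta_k\ge c(\log N_k)^{-1/(2+2\gamma)}$ that almost surely has infinitely many direct entries.*

**Proof.** *Separated sets.* Let $\ell(r)=-\int\log\mathcal P_x(r)\,\mu(dx)$. By (G1) and (G3), outside a set of measure at most $e^{-t^2/2}$,
$$-\log\mathcal P_x(r)\le\varphi(r/2)+\tfrac12\big(\sqrt{2\varphi(r/2)}+t\big)^2.$$
Integration gives $\ell(r)\le Cr^{-\gamma}$ for $r\le1$, as in [10, Lemma 4.1]. By (H1), we can fix an integer $M$ such that $\ell(r)/M\le\varphi(2r)/4$ for all $r\le1/2$.

Put $\delta=r/(2M)$. By telescoping, one of the radii $r'=r+2i\delta$, $0\le i<M$, satisfies
$$\ell(r')-\ell(r'+2\delta)\le\varphi(2r)/4.$$
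Draw $Y_1,Y_2,\dots$ independently from $\mu$, and set
$$A_k'=B(Y_k,r')\setminus\bigcup_{l<k}B(Y_l,r'+2\delta).$$
The open $\delta$-neighborhoods of these sets are disjoint, and the $k$th lies in $B(Y_k,2r)$.

A point $x$ lies in $\bigcup_kA_k'$ exactly when the first $Y_l$ that falls in $B(x,r'+2\delta)$ falls in $B(x,r')$. This has probability $\mathcal P_x(r')/\mathcal P_x(r'+2\delta)$. By Fubini's theorem and Jensen's inequality, some realization satisfies
$$\sum_k\mu(A_k')\ge e^{-\varphi(2r)/4}.$$
Fix such a realization.

*The shift.* For large $N\in I$, take
$$t=2\sqrt{\log N},\qquad r=(\eta/t)^{1/(1+\gamma)}.$$
Then $tr=\eta r^{-\gamma}$. Fix $\eta=\eta(\mu)>0$ so small that $4\beta tr\le\varphi(2r)/4$. The radius $\delta$ is then a constant multiple of $(\log N)^{-1/(2+2\gamma)}$.

We have $\mu\{|g|>t/8\}\le2e^{-t^2/128}$ and $\varphi(2r)=o(t^2)$. We may therefore intersect the $A_k'$ with $\{|g|\le t/8\}$ and keep finitely many nonempty ones, of total mass at least $\frac12e^{-\varphi(2r)/4}$. Denote the retained sets again by $A_k'$, and their open $\delta$-neighborhoods by $O_k'$. Put
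$$A_k=A_k'+tSg,\qquad O_k=O_k'+tSg.$$
By (G1), $\mu(O_k')\le e^{-\varphi(2r)}$. The oscillation of $g$ on $O_k'$ is at most $4\beta r$. Hence (G2) gives, for large $N$,
$$\sum_k\frac{\mu(A_k)}{\mu(O_k)}\ge e^{-4\beta tr}\sum_k\frac{\mu(A_k')}{\mu(O_k')}\ge\tfrac12e^{\varphi(2r)/2}\ge1.\tag{A6}$$
Since $g(Sg)=1$, all the $O_k$ lie in the slab $\{3t/4\le g\le5t/4\}$ for large $N$.

*The system.* Carry out this construction along a sequence of $N\in I$ for which $t$ at least doubles at each step. Give each set the values $\delta$ and $N$ of its step. The slabs of different steps are disjoint, so we obtain a system.

The slab of step $N$ is visited by time $N$ with probability at most $Ne^{-9t^2/32}=e^{-t^2/32}$. These bounds are summable. So almost surely $T_k\ge N_k$ for all but finitely many $k$.

Each $T_k$ is almost surely finite, because $\mu(O_k)>0$. The entry points $\mathcal F_{T_k}$ are independent with laws $\mu(\cdot\mid O_k)$. To see this, condition on the sequence of labels that records which $O_k$, if any, contains each curve. By (A6) and the second Borel–Cantelli lemma, almost surely $\mathcal F_{T_k}\in A_k$ for infinitely many $k$. ∎

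**Proof of Theorem 2.** Choose an infinite set $I$ along which $\rho_N/v_N$ tends to its upper limit. Passing to a subset, we may assume that the same term attains the maximum in (1) throughout $I$.

Apply Lemma A5 or Lemma A6 accordingly. Independent curves satisfy (H5) and (3) automatically. In either case, all the models (A3) belong to $\mathcal M(\mathbf a)$ and have the additional properties stated in the theorem.

Take the signs given by Lemma A4. Almost surely, for infinitely many $N\in I$, there is $n\ge N$ at which the error is at least $(c\rho_N)^b$. Since $v_n\le v_N$, this proves (2). ∎
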